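# SHARP ORDERS OF HÖLDER CONTINUITY OF SOLUTION MAPPINGS TO ONE-PARAMETER POLYNOMIAL MINTY AND STAMPACCHIA VARIATIONAL INEQUALITIES ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Hung characterized the Hausdorff continuity of solution mappings to strong vector quasiequilibrium problems by two hypotheses on gap functions. We study how far this characterization can be made quantitative. We consider strong vector variational inequalities on a fixed polytope in $\mathbb R^n$, with a polyhedral ordering cone and an operator which is polynomial of degree at most $d$ in the variable and in one real parameter. Firstly, we show that the hypotheses imply Hölder continuity with exponent $1/N$, where, for fixed $n$, $N=O(d^{n^2-n+1})$ for the Minty type and $N=O(d^n)$ for the Stampacchia type. Next, we construct scalar problems on a cube which attain both orders. Finally, for the Stampacchia type, we prove that the worst growth exponent of the gap function, uniformly in the parameter, has the exact order $d^{2n+1}$.

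*Mathematics Subject Classification.* Primary: 90C31; Secondary: 49J40, 14P10.

*Key words and phrases.* Minty and Stampacchia variational inequalities, parametric gap functions, Hausdorff continuity, Hölder exponent, lower bounds.

## 1. Introduction

Gap functions are a standard tool in the stability analysis of problems related to optimization. Zhao [16] and Kien [9] obtained the Hausdorff lower semicontinuity of optimal solution sets from a hypothesis which keeps a gap function away from zero outside any neighborhood of the solution set, uniformly in the parameter. Lalitha and Bhatia [11] used this approach for Minty quasivariational inequalities, and Zhong and Huang [17] used it for weak vector quasiequilibrium problems. For strong vector quasiequilibrium problems, Anh and Hung [1] introduced a gap function $p$ of the Minty type and a gap function $h$ of the Stampacchia type. Under continuity and compactness assumptions, they proved that the corresponding hypotheses $(H_p)$ and $(H_h)$ are equivalent to the Hausdorff continuity of the solution mappings. Their results have the same form for the two types and contain no rates.

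For polynomial data, rates exist. Lee and Pham [12] proved that a continuous semialgebraic mapping with closed graph and locally closed domain is pseudo-Hölder continuous, with an unspecified exponent. Hieu [7] studied the upper Hölder stability of polynomial Stampacchia inequalities. Error bounds with explicit exponents were obtained for finite polynomial systems in [2, 10, 14], and for infinite ones, such as a Minty inequality, in [13]. However, an error bound for the unperturbed problem controls only upper semicontinuity, whereas $(H_p)$ and $(H_h)$ concern lower semicontinuity. The classical lower bound is the order $d^n$, which comes from a chain of equations $x_{i+1}=x_i^d$ (see [2, 10]). We know of no larger published lower bound for the problems considered here.

In this paper we take a fixed polytope in $\mathbb R^n$, a polyhedral cone, a parameter $\gamma\in[0,1]$, and a single-valued polynomial operator of total degree at most $d$. We assume that solutions exist for every $\gamma$ and that the relevant hypothesis of [1] holds. For fixed $n$ and $d\to\infty$, we determine the following worst cases up to constant factors.

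| Quantity | Exact order |
|---|---|
| Reciprocal Hölder exponent of the Minty solution mapping | $d^{\,n^2-n+1}$ |
| Reciprocal Hölder exponent of the Stampacchia solution mapping | $d^{\,n}$ |
| Growth exponent of $h$ in the hypothesis $(H_h)$ | $d^{\,2n+1}$ |

Thus Minty solution sets, although convex, can be far less stable than Stampacchia solution sets. Moreover, the passage from Hausdorff continuity to $(H_h)$ can more than square the order. All our examples are scalar problems on a cube, so they also limit any quantitative version of the general theorems of [1]. For the growth exponent in $(H_p)$ we obtain only a lower bound.

Sect. 2 contains the setting and the known results that we use. In Sect. 3, we study algebraic properties of gap functions and distance functions. Sect. 4 gives the upper bounds for the solution mappings and the Minty construction. In Sect. 5, we apply these results to the hypotheses $(H_p)$ and $(H_h)$.

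## 2. Preliminaries

Let $A\subset\mathbb R^n$ be a polytope with nonempty interior, and let $\Gamma=[0,1]$. Let
$$C=\{u\in\mathbb R^q:\langle\zeta_l,u\rangle\ge0\text{ for all }l\}$$
be a cone given by finitely many nonzero vectors $\zeta_l$. We fix $e\in\operatorname{int}C$ and normalize so that $\langle\zeta_l,e\rangle=1$. Let $T(y,\gamma)$ be a $q\times n$ matrix of real polynomials of total degree at most $d\ge1$, and put $T_l=T^{\top}\zeta_l$. For $\gamma\in\Gamma$, we consider two problems.

**(MVI)** Find $x\in A$ such that $T(y,\gamma)(y-x)\in C$ for all $y\in A$.

**(SVI)** Find $x\in A$ such that $T(x,\gamma)(y-x)\in C$ for all $y\in A$.

Their solution sets are denoted by $\Phi(\gamma)$ and $\Psi(\gamma)$. The problem under discussion is always assumed to be solvable for every $\gamma\in\Gamma$. It is called *scalar* if $C=\mathbb R_+$, and then we regard $T$ as a vector. The gap functions of [1] become
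$$p(x,\gamma)=\max_l\max_{y\in A}\langle T_l(y,\gamma),x-y\rangle,\qquad h(x,\gamma)=\max_l\max_{y\in A}\langle T_l(x,\gamma),x-y\rangle .$$
On $A\times\Gamma$ they are nonnegative and Lipschitz, and their zero sets are the graphs of $\Phi$ and $\Psi$. Since $y$ may be restricted to the vertices of $A$ in the second formula, $h$ is the maximum of finitely many polynomials $h_j$ of degree at most $d+1$.

Let $(g,S)$ stand for $(p,\Phi)$ or $(h,\Psi)$. By the compactness of $\Gamma$, the hypothesis of [1], imposed at every parameter, reads as follows.

$(H_g)$: For each $\varepsilon>0$ there is $\rho>0$ such that $g(x,\gamma)\ge\rho$ whenever $(x,\gamma)\in A\times\Gamma$ and $\operatorname{dist}(x,S(\gamma))\ge\varepsilon$.

**Lemma 2.1.** ([1, Corollary 2]) *$S$ is Hausdorff continuous on $\Gamma$ if and only if $(H_g)$ holds.*

We write $d_H$ for the Hausdorff distance. The letter $c$ denotes positive constants which may depend on the problem and may change from line to line.

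**Definition 2.2.** The *Hölder order* $\nu(S)$ is the infimum of the numbers $N>0$ such that, for some $c$,
$$d_H(S(\gamma),S(\gamma'))^N\le c|\gamma-\gamma'|\quad\text{for all }\gamma,\gamma'\in\Gamma. \tag{1}$$
The *growth order* $\kappa(g)$ is the infimum of the numbers $N>0$ such that, for some $c$,
$$\operatorname{dist}(x,S(\gamma))^N\le c\,g(x,\gamma)\quad\text{for all }(x,\gamma)\in A\times\Gamma. \tag{2}$$

Inequality (2) says that one can take $\rho=\varepsilon^N/c$ in $(H_g)$. If $x\in S(\gamma')$, then $g(x,\gamma)\le c|\gamma-\gamma'|$. Hence
$$\nu(S)\le\kappa(g). \tag{3}$$

We will use four known facts.

**Lemma 2.3.**

(i) (Bihomogeneous Bézout theorem [15]) *Consider $m_1+m_2$ polynomial equations on $\mathbb C^{m_1}\times\mathbb C^{m_2}$ with bidegrees at most $(a_i,b_i)$. The number of isolated solutions is at most the coefficient of $X^{m_1}Y^{m_2}$ in $\prod_i(a_iX+b_iY)$.*

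(ii) (Remez inequality [4]) *If $V\subset\mathbb R^m$ is a convex body, $V'\subset V$ has positive measure, and $R$ is a real polynomial of degree at most $N$, then $\sup_V|R|\le(4m|V|/|V'|)^N\sup_{V'}|R|$.*

(iii) *A mapping $\Gamma\rightrightarrows\mathbb R^n$ with nonempty values and compact semialgebraic graph is Hausdorff upper semicontinuous, and it is Hausdorff continuous outside a finite set.*

(iv) *If $f$ is continuous on a nonempty compact set $X\subset\mathbb R^m$, then for almost every $z$ the function $\|x-z\|^2+f(x)$ has a unique minimizer on $X$.*

In (iii), the set of discontinuities is semialgebraic, and it has empty interior by Fort's theorem [6]. In (iv), the minimal value minus $\|z\|^2$ is concave in $z$, hence differentiable almost everywhere, and each minimizer $x$ gives the supergradient $-2x$.

## 3. Algebraic properties of gap functions and distance functions

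We first describe the solution sets locally by equations of controlled degree. The perturbations in this section follow the critical point method of real algebraic geometry [3, 8].

**Lemma 3.1.** *Put $\Delta=2(2d+1)^n$ if $S=\Phi$, and $\Delta=d+1$ if $S=\Psi$. There is a finite set $\mathcal P$ of real polynomials $P(x,\gamma)$, of degree at most $\Delta$ in $x$, with the following property for all but finitely many $\gamma$. If $\bar x\in S(\gamma)$ and $Q$ is the sum of the squares of those $P\in\mathcal P$ which vanish at $(\bar x,\gamma)$, then every real zero of $Q(\cdot,\gamma)$ close enough to $\bar x$ belongs to $S(\gamma)$.*

*Proof.* For $\Psi$, take the polynomials $h_j$ and the affine functions defining the facets of $A$.

For $\Phi$, fix $l$ and put
$$\psi=\langle T_l(y,\gamma),x-y\rangle,\qquad \varphi(x,\gamma)=\max_{y\in A}\psi\qquad(x\in\mathbb R^n).$$
We claim that the graph of $\varphi$ is covered by the zero sets of finitely many nonzero polynomials $\chi(x,\sigma,\gamma)$ of degree at most $\Delta$ in $(x,\sigma)$.

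Take a face of $A$ with affine coordinates $u\in\mathbb R^j$. The critical points of $\psi-\varepsilon\sum_i u_i^{2d+2}$ are given by
$$(2d+2)\varepsilon u_i^{2d+1}=\partial\psi/\partial u_i,\qquad i=1,\dots,j. \tag{4}$$
The right-hand sides have degree at most $d$ in $u$. So the quotient algebra defined by (4) is free of rank $(2d+1)^j$ over $\mathbb R[x,\gamma,\varepsilon^{-1}]$. Consider the characteristic polynomial, in the variable $\sigma$, of multiplication by $\psi$. Its roots are the values of $\psi$ at the complex solutions of (4).

For fixed $\gamma$ and $\varepsilon\ne0$, these solutions satisfy $\|u\|^{d+1}=O(\|x\|)$ as $\|x\|\to\infty$, because $\psi$ is affine in $x$. The roots are therefore $O(\|x\|^2)$, and the characteristic polynomial has degree at most $2(2d+1)^j$ in $(x,\sigma)$. Let $\chi$ be its leading coefficient as a polynomial in $\varepsilon^{-1}$.

Given $(x,\gamma)$, choose a face of least dimension which contains a maximizer of $\psi$ over $A$. All maximizers on this face lie in its relative interior. Hence, for small $\varepsilon>0$, the maximizers of the perturbed function on this face satisfy (4). The values of $\psi$ at these points tend to $\varphi(x,\gamma)$. Thus $\chi(x,\varphi(x,\gamma),\gamma)=0$, which proves the claim.

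Let $\mathcal P$ consist of the facet functions and of all partial derivatives in $(x,\sigma)$, of order $\ge0$, of all the polynomials $\chi$ for all $l$, evaluated at $\sigma=0$. Exclude the finitely many $\gamma$ for which some $\chi(\cdot,\cdot,\gamma)$ vanishes identically. Fix any other $\gamma$ and omit it from the notation. Let $x$ be a zero of $Q$ near $\bar x$. Then $x\in A$, and it remains to show that $\varphi(x)=0$ for each $l$.

Let $\mu_\chi\ge0$ be the multiplicity of $\chi$ at $(\bar x,0)$. Its multiplicity at $(x,0)$ is at least $\mu_\chi$. Choose a small generic vector $v$ such that $\sigma\mapsto\varphi(x+\sigma v)$ is $\frac12$-Lipschitz for every $x$, and each polynomial $\chi(\bar x+\sigma v,\sigma)$ has order exactly $\mu_\chi$ at $\sigma=0$. By Rouché's theorem, for $x$ near $\bar x$, the polynomial $\chi(x+\sigma v,\sigma)$ has exactly $\mu_\chi$ roots in a fixed small disc about $0$. So it has no nonzero root there.

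The equation $\sigma=\varphi(x+\sigma v)$ has a solution with $|\sigma|\le2|\varphi(x)|$. Since $\varphi(\bar x)=0$, this solution lies in the disc when $x$ is close to $\bar x$. By the claim, it is a root of one of the polynomials above. Hence $\sigma=0$, that is, $\varphi(x)=0$. $\square$

Degree estimates for distance functions were used for error bounds in [2]. We need a version which benefits from a single equation of low degree. Below, $\theta$ is either $\gamma$ or a pair $(\gamma,\beta)$, and it ranges over a product $\Theta$ of open intervals.

**Lemma 3.2.** *Let $1\le a\le\Delta$. Let finitely many triples $(Q,G,f)$ of real polynomials in $(x,\theta)$, $x\in\mathbb R^m$, be given, with $Q\ge0$ and with degrees in $x$ at most $2\Delta$, $a$ and $\Delta$, respectively. Let $D:\mathbb R^m\times\Theta\to\mathbb R$ be continuous. Assume that, for a dense set of $(z,\theta)$, there are a triple and a strict local minimizer $x$ of $\|\cdot-z\|^2+f(\cdot,\theta)$ on $\{Q(\cdot,\theta)=G(\cdot,\theta)=0\}$ such that*
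$$\nabla_xG(x,\theta)\ne0,\qquad D(z,\theta)^2=\|x-z\|^2+f(x,\theta).$$
*Then the graph $\{s=D(z,\theta)\}$ is covered by the zero sets of finitely many irreducible complex polynomials $R(z,s,\theta)$ with*
$$1\le\deg_{(z,s)}R\le2m^2a(2\Delta)^{m-1}.$$
*If the assumed bounds hold for the degrees in $(x,\gamma)$, then also $\deg_\gamma R\le ma(2\Delta)^m$.*

*Proof.* Fix a triple. Let $W$ be the set of complex solutions $(x,\mu,z,s,\theta,\varepsilon)$ of
$$G=0,\qquad\varepsilon\big(2(x-z)+\nabla_xf\big)+\nabla_xQ+\mu\nabla_xG=0,\qquad s^2=\sum_i(x_i-z_i)^2+f \tag{5}$$
with $\varepsilon\ne0$ and $\nabla_xG\ne0$. Let $\mathcal Y$ be the Zariski closure of its projection to the space of $(z,s,\theta,\varepsilon)$. The variables $(x,\theta,\mu,\varepsilon)$, subject to $G=0$, determine $z$ and $s^2$. So $\dim W\le m+\dim\Theta+1$, which is the dimension of a hypersurface in that space.

Let $\{R=0\}$ be a hypersurface component of $\mathcal Y$, with $R$ irreducible. The fiber of $W$ over its generic point is finite and nonempty. Fix generic $\theta,\varepsilon$ and restrict $(z,s)$ to a generic line, with coordinate $\lambda$. This line meets $\mathcal Y$ in a finite set, which includes $\deg_{(z,s)}R$ distinct generic points of the component. Each of them gives an isolated solution of (5) in the unknowns $x$ and $(\mu,\lambda)$. By Lemma 2.3(i), $\deg_{(z,s)}R$ is at most the coefficient of $X^mY^2$ in
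$$aX(2\Delta X+Y)^m(2\Delta X+2Y).$$
This coefficient equals $\frac12m(m+3)a(2\Delta)^{m-1}\le2m^2a(2\Delta)^{m-1}$.

For $\deg_\gamma R$, use a generic line in the direction of $\gamma$ and the unknowns $(x,\gamma)$ and $\mu$. The bound is the coefficient of $X^{m+1}Y$ in $aX(2\Delta X+Y)^m\,2\Delta X$, namely $ma(2\Delta)^m$.

Now let $(z,\theta)$ and $x$ be as in the assumption. Minimize $\|\cdot-z\|^2+f+Q/\varepsilon$ on the intersection of $\{G=0\}$ with a small closed ball about $x$. Since $x$ is a strict local minimizer, the resulting minimizers tend to $x$ as $\varepsilon\downarrow0$. For small $\varepsilon$ they satisfy the Lagrange conditions in (5). Hence $(z,D(z,\theta),\theta,0)\in\mathcal Y$.

No component of $\mathcal Y$ lies in $\{\varepsilon=0\}$. Therefore $\mathcal Y\cap\{\varepsilon=0\}$ consists of hypersurfaces obeying the above upper bounds and of sets of codimension at least two in the space of $(z,s,\theta)$. The latter sets, and the hypersurfaces whose equation involves only $\theta$, meet the graph of $D$ over a nowhere dense set of $(z,\theta)$. So the remaining hypersurfaces, taken for all triples, cover a dense part of the graph. By continuity, they cover all of it. $\square$

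Let $\|R\|$ denote the largest modulus of a coefficient of $R$. For $x\in\mathbb R^m$ and $r>0$, put
$$V(x,r)=\{(z,s):\|z-x\|\le r/4,\ r/2\le s\le2r/3\}.$$

**Lemma 3.3.** *Let $\|x\|,r\le r_0$. Suppose that $V(x,r)$ is covered by $J$ sets $\{|R_j|\le\eta\|R_j\|\}$, where the $R_j(z,s)$ are nonzero complex polynomials of degree at most $N$. Then $r^N\le c\eta$, where $c$ depends only on $m,N,J,r_0$.*

*Proof.* One of the sets contains at least the fraction $1/J$ of the volume of $V(x,r)$. Applying Lemma 2.3(ii) to the real and imaginary parts of the corresponding $R_j$, we get $\sup_{V(x,r)}|R_j|\le c\eta\|R_j\|$. Rescaling to $V(0,1)$ and using the equivalence of norms gives $\|R_j\|\le cr^{-N}\sup_{V(x,r)}|R_j|$. $\square$

## 4. Hölder continuity of solution mappings

In this section, we bound the Hölder orders from above and show that the bound for (MVI) has the right order.

**Theorem 4.1.**

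(i) *If $(H_p)$ holds, then $\Phi$ satisfies (1) with $N=2n^2\,4^{n-1}d\,(2d+1)^{n(n-1)}$.*

(ii) *If $(H_h)$ holds, then $\Psi$ satisfies (1) with $N=2(n+1)^2(2d+2)^n$.*

*Proof.* By Lemma 2.1, the function $D(z,\gamma)=\operatorname{dist}(z,S(\gamma))$ is continuous. We apply Lemma 3.2 with $f=0$. By Lemma 2.3(iv), we may consider only those $z$ which have a unique nearest point $\bar x$ in $S(\gamma)$. For all but finitely many $\gamma$, Lemma 3.1 shows that $\bar x$ is a strict local minimizer of $\|\cdot-z\|^2$ on $\{Q=0\}$. This remains true on $\{Q=G=0\}$ for any $G$ vanishing at $\bar x$, so we only have to choose $G$.

(i) If all $T_l$ vanish identically, then $\Phi\equiv A$. Otherwise let $G_0$ be a nonzero entry of some $T_l$, and exclude the finitely many $\gamma$ with $G_0(\cdot,\gamma)\equiv0$. If $\bar x$ lies on a facet of $A$, let $G$ be the affine function defining it. If $\bar x\in\operatorname{int}A$, then letting $y\to\bar x$ along all directions in (MVI) gives $T_l(\bar x,\gamma)=0$. So some partial derivative $G$ of $G_0$ in $x$, of order $\ge0$, vanishes at $\bar x$ and has a nonzero gradient there. Thus Lemma 3.2 applies with $m=n$, $a=d$ and $\Delta=2(2d+1)^n$.

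(ii) Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^{n+1}$ and take $G=x_{n+1}$. Then Lemma 3.2 applies with $m=n+1$, $a=1$ and $\Delta=d+1$.

In both cases, the graph of $D$ is covered by the zero sets of finitely many irreducible polynomials $R_j(z,s,\gamma)$ whose degrees in $(z,s)$ lie between $1$ and $N$. None of them is divisible by a factor $\gamma-\gamma_0$. Hence the norms $\|R_j(\cdot,\cdot,\gamma)\|$ are bounded away from zero on $\Gamma$.

Let $x\in S(\gamma)$ and $r=\operatorname{dist}(x,S(\gamma'))>0$. For $(z,s)\in V(x,r)$ we have $D(z,\gamma)<s<D(z,\gamma')$. So $s=D(z,\gamma'')$ for some $\gamma''$ between $\gamma$ and $\gamma'$. Then $R_j(z,s,\gamma'')=0$ for some $j$, and therefore $|R_j(z,s,\gamma)|\le c|\gamma-\gamma'|$. Lemma 3.3 yields $r^N\le c|\gamma-\gamma'|$. $\square$

The next theorem is our main lower bound. In its proof, a hyperplane on which $T$ vanishes contributes a factor $k$. Each of $n-1$ curves of test points $y$ contributes a further factor of order $k^n$, and every curve uses all $n$ coordinates of $y$. Reusing universally quantified variables is a classical device in lower bounds for quantifier elimination [5], and the curves are variants of the chains in [2, 10].

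**Theorem 4.2.** *Let $n,k\ge2$ be integers, and put*
$$N=k\,(k^n-k^{n-1}+1)^{n-1}\ge2^{1-n}k^{n^2-n+1}.$$
*There is a scalar problem (MVI) on $A=[0,1]^n$, of total degree at most $10nk$, which is solvable for every $\gamma\in\Gamma$ and satisfies $(H_p)$, such that $0\in\Phi(0)$ and*
$$\operatorname{dist}(0,\Phi(\gamma))\ge c\gamma^{1/N}\quad\text{for all }\gamma\in\Gamma.$$
*In particular, $\nu(\Phi)\ge N$.*

*Proof.* Until the last step, $\gamma>0$ is sufficiently small in terms of $n$ and $k$.

*Step 1: the exponents.* Put $E=k^{n-1}$, $B=kE+1$ and $M=B-E$. Then $B$ is coprime to $kM$. Starting from $v_n=1/(kM^{n-1})=1/N$, choose $v_{n-1},\dots,v_1$ such that
$$v_i\in\frac1{kM^{i-1}}\mathbb Z,\qquad m_i:=Bv_i-Mv_{i+1}\in\mathbb Z,\qquad1<v_i-v_{i+1}\le2 .$$
The first two conditions can be met because $B$ is invertible modulo $kM^{i-1}$. Adding an integer to $v_i$ then gives the third. Put $\alpha_i=\lceil m_i/E\rceil$ and expand in base $k$:
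$$\alpha_iE-m_i=\sum_{j=1}^{n-1}a_{ij}k^{n-1-j},\qquad a_{ij}\in\{0,\dots,k-1\}.$$
Since $v_i<2n-1$, we have $1\le\alpha_i\le3nk$, and $kv_1$ is an integer less than $2nk$.

*Step 2: the curves.* For $1\le i\le n-1$, introduce affine coordinates
$$w=(2(1-y_2),y_3,\dots,y_n,y_1)\ \text{ if }i=1,\qquad w=(2i(1-y_1),y_2,\dots,y_n)\ \text{ if }i\ge2 .$$
They are nonnegative on $A$. In formulas with index $i$, we write $t=w_1$ and $s=w_n$ for the corresponding coordinates. Put
$$Q_i=\sum_{j=1}^{n-1}\big(w_j^k-\gamma^{a_{ij}}w_{j+1}\big)^2,\qquad Z_i=\{y\in A:Q_i=0\},\qquad\omega_i=\prod_{j\ne i}Q_j .$$
The arc $Z_i$ has exactly one point for each $s\in[0,1]$. On it, all $w_j$ lie in $[0,1]$ and $t^E=\gamma^{\alpha_iE-m_i}s$. Consequently, on $Z_i$,
$$s=\lambda\gamma^{v_i-v_{i+1}}\quad\Longrightarrow\quad ts^k=\lambda^{B/E}\gamma^{\alpha_i-v_{i+1}}. \tag{6}$$

Let $e_1,\dots,e_n$ be the unit vectors. The arc $Z_1$ contains $e_2$ and satisfies $y_2\ge1/2$. For $i\ge2$, the arc $Z_i$ contains $e_1$ and satisfies $y_1\ge3/4$. Its point with $y_n=1$ has $1-y_1=\gamma^{\alpha_i-m_i/E}/(2i)$, and these numbers are distinct for small $\gamma$. So no arc is contained in another. Since $Z_i$ is parametrized polynomially by $t$, the function $\omega_i$ has only finitely many zeros on $Z_i$.

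*Step 3: the operator.* Put $\tau=\gamma^{v_1}$, $G=y_1^k-\gamma^{kv_1}$ and $J_i=y_1e_i-y_ie_1$. Define
$$
\begin{aligned}
F_0&=\gamma Ge_1+G^2(y_1,\dots,y_{n-1},0),\\
F_1&=\gamma^{\alpha_1}Ge_1-G^2tJ_2,\\
F_i&=G^2\big[\gamma^{\alpha_i}e_1+ts^{k-1}(J_i-sJ_{i+1})\big]\qquad(2\le i\le n-1),\\
T&=\sum_{i=1}^{n-1}\omega_i\big(Q_iF_0+\gamma^{2k+6}F_i\big).
\end{aligned}
$$
Each $F_i$ is polynomial in $(y,\gamma)$ of degree at most $7nk$. Hence
$$\deg T\le2k(n-2)+(2k+6)+7nk\le10nk.$$

Modulo $G^2$, the operator equals $GUe_1$, where $U=(n-1)\gamma\prod_iQ_i+\gamma^{2k+6+\alpha_1}\omega_1$. The point $\tau e_1$ lies on no arc, so $U>0$ there. If $x_1\ne\tau$, then $\langle T(y,\gamma),y-x\rangle$ changes sign at $\tau e_1$ along the first axis. Therefore every $x\in\Phi(\gamma)$ has $x_1=\tau$.

For $x_1=\tau$, put $\vartheta=\sum_{j=0}^{k-1}y_1^j\tau^{k-1-j}\in(0,k]$ and $X_i=y_1x_i-\tau y_i$. Since $G=(y_1-\tau)\vartheta$ and $\langle J_i,y-x\rangle=-X_i$, we obtain
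$$\langle T(y,\gamma),y-x\rangle=G^2\sum_{i=1}^{n-1}\omega_i\big(Q_i\Lambda_0+\gamma^{2k+6}\Lambda_i\big), \tag{7}$$
where
$$
\begin{aligned}
\Lambda_0&=\gamma/\vartheta+\sum_{j<n}y_j(y_j-x_j),\\
\Lambda_1&=\gamma^{\alpha_1}/\vartheta+t(sx_2-x_1y_2),\\
\Lambda_i&=\gamma^{\alpha_i}(y_1-\tau)+ts^{k-1}(sX_{i+1}-X_i)\qquad(i\ge2).
\end{aligned}
$$

*Step 4: there are constants $c_i>0$ such that $x_i\ge c_i\gamma^{v_i}$ for all $x\in\Phi(\gamma)$.* On $Z_i$, the right-hand side of (7) equals $\gamma^{2k+6}G^2\omega_i\Lambda_i$, and $G^2\omega_i$ has finitely many zeros. By continuity, $\Lambda_i\ge0$ on $Z_i$.

We argue by induction, starting with $c_1=1$. Assume the estimate for $x_i$. At every point of $Z_i$ with $s>0$,
$$x_{i+1}\ge\frac{x_i}{2s}-\frac{\gamma^{\alpha_i}}{ts^k}.$$
For $i=1$, this follows from $y_2\ge1/2$ and $\vartheta\ge s^{k-1}$. For $i\ge2$, it follows from $X_{i+1}\le x_{i+1}$ and $X_i\ge\frac34x_i-\tau\ge\frac12x_i$, where we use $v_1>v_i$. By (6),
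$$x_{i+1}\ge\Big(\frac{c_i}{2\lambda}-\lambda^{-B/E}\Big)\gamma^{v_{i+1}}.$$
As $B/E>1$, the coefficient is positive for a large fixed $\lambda$. We take it as $c_{i+1}$.

*Step 5: existence of solutions.* Put $b_1=1$. Successively choose $\lambda_i\in(0,1]$ with $8kb_i\lambda_i^{B/E-1}\le1$, and put $b_{i+1}=4b_i/\lambda_i$. We claim that $\Phi(\gamma)$ contains every $x$ with
$$x_i=b_i\gamma^{v_i}\quad(i<n),\qquad b_n\gamma^{v_n}\le x_n\le1. \tag{8}$$

For $j<n$ we have $v_j>1$, so $x_j\le\gamma$. Hence, on $A$,
$$\Lambda_0\ge\gamma/k-n\gamma^2/4\ge\gamma/(2k).$$
The functions $\Lambda_i$ are bounded below independently of $\gamma$. So the $i$th summand in (7) is nonnegative wherever $Q_i\ge\gamma^{2k+4}$. It suffices to prove that $\Lambda_i\ge0$ at every $y\in A$ with $Q_i<\gamma^{2k+4}$. At such a point,
$$w_j^k\le\gamma^{a_{ij}}w_{j+1}+\gamma^{k+2}\qquad(j<n). \tag{9}$$
In particular $t\le2$. For $i\ge2$ this gives $y_1\ge1/2$, and hence $y_1-\tau\ge1/4$ and $X_{i+1}\ge x_{i+1}/4$. Also $X_i\le x_i$. Thus
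$$\Lambda_1\ge\frac{\gamma^{\alpha_1}}{\vartheta}+t(sx_2-x_1),\qquad\Lambda_i\ge\frac{\gamma^{\alpha_i}}4+ts^{k-1}\Big(\frac{sx_{i+1}}4-x_i\Big)\quad(i\ge2). \tag{10}$$
Put $s_0=\lambda_i\gamma^{v_i-v_{i+1}}$. Then $s_0x_{i+1}\ge4x_i$, so (10) settles the case $s\ge s_0$.

Suppose that $s<s_0$. Let $w^0$ be the coordinates of the point of $Z_i$ with $w_n^0=s_0$. Downward induction gives $w_j^0\ge\lambda_i\gamma^2$ for all $j$. Therefore
$$\gamma^{k+2}\le\gamma^{a_{ij}}w^0_{j+1}=(w_j^0)^k\qquad(j<n).$$
A second downward induction, using (9) and $3\le2^k$, gives $w_j\le2w_j^0$. By (6),
$$ts_0^{k-1}x_i\le2b_i\lambda_i^{B/E-1}\gamma^{\alpha_i}\le\frac{\gamma^{\alpha_i}}{4k}.$$
For $i\ge2$, this and (10) give $\Lambda_i\ge0$. For $i=1$, we have $y_1=s<s_0$ and $\tau=x_1\le s_0$. So $\vartheta\le ks_0^{k-1}$, and again $\Lambda_1\ge0$. This proves the claim.

*Step 6: continuity.* At $\gamma=0$, the operator is $(y_1,\dots,y_{n-1},0)$ multiplied by the nonzero, nonnegative polynomial $(n-1)y_1^{2k}\prod_iQ_i(y,0)$. So $x\in\Phi(0)$ if and only if $\sum_{j<n}y_j(y_j-x_j)\ge0$ for all $y\in A$. Taking $y=x/2$, we see that $\Phi(0)$ is the segment $[0,e_n]$.

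The segments (8) converge to it, so $\Phi$ is Hausdorff lower semicontinuous at $0$. By Lemma 2.3(iii), $\Phi$ is Hausdorff continuous on some interval $[0,\gamma_1]$ on which Steps 4 and 5 are valid. Replace $\gamma$ by $\gamma_1\gamma$, which preserves the degree. Then $(H_p)$ holds by Lemma 2.1, and Step 4 gives $\operatorname{dist}(0,\Phi(\gamma))\ge c\gamma^{v_n}$. $\square$

The degree bound in Theorem 4.2 grows with $n$. The following example shows that an order exponential in $n^2$ also occurs in a fixed degree, with affine dependence on the parameter.

**Example 4.1.** Let $n\ge2$, $A=[-1,1]^n$ and $M=2^{n+1}$. For $1\le i\le n-1$, put
$$\omega_i=(y_{i+1}-y_i^2)^2,\qquad Q_i=(y_{i+1}+y_i^2)^2+\sum_{j\ne i}\omega_j .$$
On $A$ we have $|y_n|\le|y_1|^{2^{n-1}}+c\sqrt{Q_i}$. So there is $\eta>0$ with $\eta y_n^4\le y_1^M+Q_i$ on $A$ for all $i$. Write $u_1=\gamma$ and $u_i=x_i$ for $i\ge2$, and put
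$$\ell_i=Q_i+y_1^2u_i+\eta y_n^4y_1(y_1-x_{i+1}),\qquad F(x,y,\gamma)=\sum_i\omega_i\ell_i .$$
The function $F$ is affine in $(x,\gamma)$ and independent of $x_1$. The operator
$$T(y,\gamma)=y_1F(y,y,\gamma)e_1-y_1^2\nabla_xF$$
has degree at most $11$, is affine in $\gamma$, and satisfies
$$\langle T(y,\gamma),y-x\rangle=y_1^2F(x,y,\gamma)-x_1y_1F(y,y,\gamma).$$
Since $F(e_2,e_2,\gamma)>0$, testing with $y=e_2+y_1e_1$ for small $|y_1|$ forces $x_1=0$. Hence
$$\Phi(\gamma)=\{x\in A:x_1=0,\ F(x,\cdot,\gamma)\ge0\text{ on }A\}.$$

If $u_i\ge x_{i+1}^M$, then $\ell_i\ge0$ on $A$. Indeed, the last term of $\ell_i$ is negative only if $|y_1|<|x_{i+1}|$, and then it is at least $-y_1^2x_{i+1}^M-Q_i$. Thus $\Phi(\gamma)$ contains $0$ and $(0,\gamma^{1/M},\dots,\gamma^{1/M^{n-1}})$.

Conversely, let $x\in\Phi(\gamma)$ and $x_{i+1}\ne0$. At the point with $Q_i=0$ and $y_1=x_{i+1}/2$, the only nonzero weight is $\omega_i$, and $y_n^4=y_1^M$. This gives $u_i\ge\eta(x_{i+1}/2)^M$. It follows that $\Phi(0)=\{0\}$.

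The graph of $\Phi$ is compact and convex, and its domain is an interval. So $\Phi$ is Hausdorff continuous, $(H_p)$ holds, and
$$\nu(\Phi)\ge M^{n-1}=2^{n^2-1}.$$
By Theorem 4.1, the worst Hölder order in degree $11$ is therefore $2^{\Theta(n^2)}$ for (MVI), while it is $2^{O(n)}$ for (SVI).

## 5. Applications to the key hypotheses

We now ask how large $\rho$ can be taken in the hypotheses. For (SVI), Theorem 4.1 leads to the following quantitative form of the necessity part of Lemma 2.1.

**Theorem 5.1.** *Put $N=2(n+1)^2(2d+2)^n$ and $N'=(n+1)(2d+2)^{n+1}$. If $\Psi$ is Hausdorff continuous on $\Gamma$, then $(H_h)$ holds with $\rho=c\,\varepsilon^{(N+2)(N'+1)}$. In particular, $\kappa(h)\le(N+2)(N'+1)$.*

*Proof.* Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$. For $z\in\mathbb R^{n+1}$ and $\beta>0$, put
$$D(z,\gamma,\beta)=\min_{x\in A}\big(\|x-z\|^2+\beta h(x,\gamma)\big)^{1/2}.$$
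This function is continuous and $1$-Lipschitz in $z$. It tends to $\operatorname{dist}(z,\Psi(\gamma))$ as $\beta\to\infty$.

For almost every $z$, the minimizer $\bar x$ is unique. Choose $j$ with $h_j=h$ at $(\bar x,\gamma)$. Let $Q$ be the sum of the squares of those facet functions and differences $h_i-h_j$ which vanish there, and let $G=x_{n+1}$. Near $\bar x$, the set $\{Q=G=0\}$ lies in $A$, and $h=h_j$ on it. So Lemma 3.2 applies with $f=\beta h_j$, $m=n+1$, $a=1$ and $\Delta=d+1$. It gives finitely many polynomials $R(z,s,\gamma,\beta)$, of degree at most $N$ in $(z,s)$ and at most $N'$ in $\gamma$.

Let $R^0(z,s,\gamma)$ be the leading coefficient of $R$ with respect to $\beta$. Some coefficient of $R^0$ is a nonzero polynomial in $\gamma$ of degree at most $N'$. Hence there is a nonempty finite set $\Gamma_0\subset\Gamma$ such that, for all these polynomials,
$$\|R^0(\cdot,\cdot,\gamma)\|\ge c\,\eta(\gamma)^{N'},\qquad\text{where }\eta(\gamma)=\operatorname{dist}(\gamma,\Gamma_0).$$

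Let $x\in A$, $r=\operatorname{dist}(x,\Psi(\gamma))>0$ and $\delta=h(x,\gamma)>0$. We claim that
$$r^{N+2}\eta(\gamma)^{N'}\le c\delta. \tag{11}$$
Put $\beta_0=r^2/(16\delta)$. The claim is clear if $\beta_0<1$ or $\gamma\in\Gamma_0$. Otherwise, note that $D(x,\gamma,\beta_0)\le r/4$. For $(z,s)\in V(x,r)$ we therefore have
$$D(z,\gamma,\beta_0)\le s<\operatorname{dist}(z,\Psi(\gamma)).$$
So $s=D(z,\gamma,\beta)$ for some $\beta\ge\beta_0$. One of the polynomials $R$ vanishes at this point, whence $|R^0(z,s,\gamma)|\le c/\beta_0$. Lemma 3.3 now gives (11).

The proof of (11) did not use the continuity of $\Psi$. Apply it to the operator $T(\cdot,\gamma_0)$, regarded as constant in the parameter, at a parameter outside the corresponding finite set. For each $\gamma_0\in\Gamma_0$ this yields
$$\operatorname{dist}(x,\Psi(\gamma_0))^{N+2}\le c\,h(x,\gamma_0)\qquad(x\in A).$$

Choose $\gamma_0\in\Gamma_0$ nearest to $\gamma$. Then $h(x,\gamma_0)\le\delta+c\eta(\gamma)$. Together with Lemma 2.1 and Theorem 4.1(ii), this gives
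$$r\le\operatorname{dist}(x,\Psi(\gamma_0))+d_H(\Psi(\gamma_0),\Psi(\gamma))\le c\,(\delta+\eta(\gamma))^{1/(N+2)}.$$
So either $\delta\ge cr^{N+2}$ or $\eta(\gamma)\ge cr^{N+2}$. In the second case, (11) gives $\delta\ge cr^{(N+2)(N'+1)}$. The same inequality holds in the first case, because $r$ is bounded. $\square$

The next example shows that the product of the two orders in Theorem 5.1 cannot be avoided.

**Example 5.1.** Let $A=[0,1]^n$, $C=\mathbb R_+$ and $k\ge2$. Write $x_0=\gamma$, and put
$$P=x_n^{2k}+\sum_{i=1}^n(x_i-x_{i-1}^k)^2,\qquad T=P\cdot\big(x_1^k-x_0,\ \dots,\ x_n^k-x_{n-1}\big).$$
The degree of $T$ is $3k$, and $P$ vanishes only at $(x,\gamma)=(0,0)$. The $i$th component of $T$ is nonpositive where $x_i=0$ and nonnegative where $x_i=1$. So the solutions of (SVI) are exactly the zeros of $T$:
$$\Psi(\gamma)=\big\{(\gamma^{1/k},\gamma^{1/k^2},\dots,\gamma^{1/k^n})\big\}.$$
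Hence $(H_h)$ holds and $\nu(\Psi)=k^n$.

At $x=(\gamma^k,\gamma^{k^2},\dots,\gamma^{k^n})$ and for small $\gamma$, we have
$$h(x,\gamma)\le n\gamma^{2k^{n+1}},\qquad\operatorname{dist}(x,\Psi(\gamma))\ge\tfrac12\gamma^{1/k^n}.$$
Therefore $\kappa(h)\ge2k^{2n+1}=2k\,\nu(\Psi)^2$.

We can now state the worst-case orders.

**Corollary 1.** *Fix $n\ge1$. Take suprema over all problems of Sect. 2 in $\mathbb R^n$, of degree at most $d$, which satisfy $(H_p)$ or $(H_h)$, respectively. Then, as $d\to\infty$,*
$$\sup\nu(\Phi)=\Theta\big(d^{\,n^2-n+1}\big),\qquad\sup\nu(\Psi)=\Theta\big(d^{\,n}\big),\qquad\sup\kappa(h)=\Theta\big(d^{\,2n+1}\big),$$
*with constants depending only on $n$. The same orders hold for scalar problems on $[0,1]^n$.*

*Proof.* The upper bounds are Theorems 4.1 and 5.1. For the first lower bound, use Theorem 4.2 with $k=\lfloor d/(10n)\rfloor$ if $n\ge2$, and $T=y^d-\gamma$ if $n=1$. For the other two, use Example 5.1 with $k=\lfloor d/3\rfloor$. $\square$

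**Remark 1.** By (3) and Corollary 1, the worst value of $\kappa(p)$ has order at least $d^{n^2-n+1}$. For $n\ge4$, this exceeds the worst order of $\kappa(h)$. We have not determined the exact order of $\kappa(p)$. Our upper bounds also do not cover several parameters or constraint sets depending on $x$ or $\gamma$.

**Remark 2.** Smoothness cannot replace the polynomial assumption in Theorem 5.1. On $A=[0,1]$, take $T(x,\gamma)=(x^2+\phi(\gamma))(x-\gamma)$, where $\phi(\gamma)=\exp(-1/\gamma)$ for $\gamma>0$ and $\phi(0)=0$. Then $\Psi(\gamma)=\{\gamma\}$ is Lipschitz, but $h(0,\gamma)=\gamma\phi(\gamma)$. So $(H_h)$ holds, while (2) fails for every $N$.
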